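\documentclass[aps,pre,reprint,longbibliography,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\distT}{D_{\TT}}
\newcommand{\Bh}{\widehat B}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Hist}{\mathsf{H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Limits of Local Clustering for Botnet Detection and Localization in Sparse Random Geometric Networks}
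\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how small the mean degree can be when a botnet is sought by local clustering alone. The observer receives the degree and local clustering coefficient of every vertex and may process this list in any way. The network has $n$ vertices on a torus of fixed dimension $d\geq2$, mean degree $1\leq\mu\leq(\log n)^2$, and $k=o(n)$ bots that ignore the geometry. Di Persio, Bet, and Outaleb proved that $\mu/\log n\to\infty$ suffices and asked for a matching lower bound. In their distance-threshold model the condition can be weakened. Exact localization from the list is possible if and only if $\min\{k\mu,n\}\mu^{\kappa_d}e^{-\mu(1-k/n)}\to0$, where $\kappa_d$ is a strict kissing number. In the plane, for diverging $k\leq n/\log n$, the threshold is $\log k+6\log\log k$. For soft distance kernels $\varphi$, meaning that $\log(1-\varphi)$ is integrable, we find sharp thresholds for localization when $k\leq n^{1-\delta}$ and for detection when $k=n^{o(1)}$. With one bot the two coincide, and below them no test based on the list beats guessing. The threshold is then $(2\kappa_d\log n/|\log(1-q)|)^{1/2}$ if geometric edges are retained with probability $q<1$. It has order $(\log n)^{(d+\gamma)/(d+2\gamma)}$ for the kernel $e^{-t^\gamma}$ and order $\log n/\log\log n$ for power-law tails. The list detects one bot for every soft kernel if and only if $\liminf\mu/\log n>0$. The detection lower bound is proved by writing the effect of a botnet on the degree--triangle histogram as a combination of leaf attachments, each of which is hidden by null fluctuations.
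\end{abstract}

\maketitle

\section{Introduction}
In a random geometric graph, vertices are random points and edges join points that are close \cite{gilbert1961,penrose2003}. The rule may be a hard distance threshold, or a soft kernel that gives the edge probability as a function of distance \cite{waxman1988,penrose2016}. Either rule produces many triangles. The local clustering coefficient records them one vertex at a time \cite{watts1998}, and its geometric mean value stays positive in fixed dimension \cite{dall2002}.

Bet, Bogerd, Castro, and van der Hofstad planted in the hard model a set of $k$ bots, which attach at random and have the same mean degree $\mu$ as the other vertices \cite{bet2020}. They showed that a test with access to the whole graph can succeed exactly when $k\mu\to\infty$. Di Persio, Bet, and Outaleb then used only the degree and clustering coefficient of each vertex \cite{dipersio2026}. Their rule detects the botnet, and recovers it exactly, when $k=o(n)$ and $\mu/\log n\to\infty$. They asked whether tests restricted to local clustering obey a matching lower bound, and they proposed soft kernels as an extension.

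We answer this question for the largest natural class of procedures. Call the list of all degrees and local clustering coefficients the \emph{clustering profile}. Our lower bounds apply to every function of the profile. Besides vertexwise scans, this class contains the global clustering coefficient, the clustering spectrum, and every statistic of the degree sequence.

Several ingredients come from earlier work. The kissing-number obstruction underlies the isolated-star test of \cite{bet2020}, and our comparison with the whole graph uses the shortcuts behind their distance test. Our basic total variation estimate follows the smoothing argument of R\"ollin and Ross \cite[Theorem 3.6]{rollin2015}. Exchanging two labels is a standard way to rule out exact recovery \cite{abbe2016}. Sharp recovery thresholds are known for geometric community models with observed positions \cite{gaudio2024}, and recent papers treat the reverse problem of a geometric subgraph planted in an Erd\H{o}s--R\'enyi graph \cite{bok2026,silber2026}. Triangle statistics are also known to miss hyperbolic geometry in some regimes \cite{michielan2022}. We know of no earlier lower bound specific to the clustering profile in the botnet model.

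The answer depends on the kernel. We work in fixed dimension with $1\leq\mu\leq(\log n)^2$ and $k=o(n)$. For the hard kernel, Theorem \ref{thm:hard} gives a necessary and sufficient condition for exact localization, and finitely many bots need only $\mu\to\infty$. For a soft kernel, a genuine vertex can have many neighbors and no triangle. Theorems \ref{thm:loc} and \ref{thm:det} compare the extreme bot degrees with the largest degree at which this is likely to happen. The smallest bot degree decides localization when $k\leq n^{1-\delta}$, and the largest decides detection when $k=n^{o(1)}$. For one bot, every order $(\log n)^\alpha$ with $1/2\leq\alpha<1$ is the threshold of some kernel, and no condition of order $o(\log n)$ serves all soft kernels. Finally, for a randomly thinned geometric graph, the whole graph reveals one bot once $\mu/\log\log n\to\infty$, although the profile needs order $\sqrt{\log n}$.

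\section{Main results}
Fix $d\geq2$. A \emph{kernel} is a nonincreasing function $\varphi:[0,\infty)\to[0,1]$ with
$$
0<\omega=\int_{\RR^d}\varphi(\|y\|)\,dy<\infty.
$$
The \emph{hard} kernel is $\one_{[0,1]}$. A kernel is \emph{soft} if $g=-\log(1-\varphi)$ satisfies
$$
\Gamma=\int_{\RR^d}g(\|y\|)\,dy<\infty.
$$
This includes every kernel with $\varphi(0)<1$, as well as $e^{-t^\gamma}$ for $\gamma>0$. The kernel does not depend on $n$.

Take independent uniform points $X_1,\ldots,X_n$ on the unit torus $\TT^d$, with metric $\distT$. Under the null law $P_0$, the pairs $\{u,v\}$ are joined independently given the points, with probabilities
$$
\varphi_{uv}=\varphi\bigl(\distT(X_u,X_v)/r\bigr).
$$
The scale $r=r_n\to0$ is chosen so that $\Exp\varphi_{12}=p=p_n$. Thus $p=\omega_nr^d$, where $\omega_n\to\omega$ is the integral of the kernel over the cube $Q_n=[-1/(2r),1/(2r)]^d$. Under $P_B$, where $|B|=k=k_n$, each pair meeting $B$ is instead joined with probability $p$, independently of everything else. Vertices outside $B$ are \emph{genuine}. With $\mu=(n-1)p$, we assume throughout that
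$$
1\leq\mu\leq(\log n)^2,\qquad 1\leq k=o(n).
$$
For the hard kernel, larger mean degrees with $p\to0$ are covered by \cite{dipersio2026}. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. Estimates are meant for large $n$, and all results also hold along subsequences. We put $\Delta=(\log n)^3$ and $\pi_j=e^{-\mu}\mu^j/j!$.

Let $D_i$ be the degree of $i$ and $T_i$ the number of triangles containing it. The local clustering coefficient is $C_i=T_i/\binom{D_i}{2}$, with $C_i=0$ if $D_i<2$. The pair $(D_i,C_i)$ is equivalent to $(D_i,T_i)$, which we call the \emph{type} of $i$. A \emph{profile test} or \emph{profile estimator} is any function of $(D_i,T_i)_{i\leq n}$. It may be randomized and may use $d,\varphi,p$, and $k$. The risk of a test is
$$
\Risk_n(\psi)=P_0(\psi=1)+\max_{|B|=k}P_B(\psi=0),
$$
and the test is \emph{powerful} if its risk tends to zero. An estimator is \emph{exact} if $\min_{|B|=k}P_B(\Bh=B)\to1$.

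Under either law, a prescribed forest with $e$ edges is present with probability $p^e$, as one sees by integrating out a leaf at a time. Each degree is $\Bin(n-1,p)$. A bot of degree $m$ lies in $\binom m2p$ triangles on average, so
\begin{equation}\label{eq:bottri}
P_B(\text{some bot lies in a triangle})\leq k\mu^2p.
\end{equation}
For a genuine vertex $i$, let $M_i$ and $H_i$ count its genuine and bot neighbors. The variable $H_i\sim\Bin(k,p)$ is independent of the graph on the genuine vertices.

Both localization lower bounds come from vertices of equal type.

\begin{lemma}\label{lem:twins}
Let $Z$ be the largest number of genuine vertices that share the type of one bot. Every profile estimator satisfies
$$
\min_{|B|=k}P_B(\Bh=B)\leq\Exp\frac1{1+Z}.
$$
\end{lemma}

\begin{proof}
Choose $B$ uniformly. Reveal the profile and the number of bots of each type. The joint law of $B$ and the profile is invariant under relabeling. Hence $B$ is conditionally uniform among the sets with the revealed numbers, and there are at least $1+Z$ such sets.
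\end{proof}

\paragraph{The hard kernel.}
Let $\kappa=\kappa_d$ be the largest number of points in the closed unit ball whose mutual distances all exceed one. Two such points subtend an angle greater than $\pi/3$ at the origin, so the points may be moved radially to the unit sphere. It follows that $\kappa$ is at most the kissing number and that $\kappa_2=5$. It also follows that $\{1/2<\|y\|<1\}$ contains $\kappa$ small balls at mutual distances greater than one.

\begin{theorem}[Exact criterion for the hard kernel]\label{thm:hard}
Let $\varphi=\one_{[0,1]}$.

(i) The test that rejects when some vertex has $D_i>\kappa$ and $T_i=0$ is powerful whenever $k\mu\to\infty$.

(ii) An exact profile estimator exists if and only if
$$
\Lambda_n=\min\{k\mu,n\}\,\mu^{\kappa}e^{-(n-k)p}\longrightarrow0.
$$
In that case one may take
$$
\Bh=\{i:D_i>\kappa,\ T_i=0\}\cup\{i:D_i\geq\mu/2,\ T_i=1\}.
$$
\end{theorem}

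Part (i) is a variant of the isolated-star test. Its condition cannot be improved, since no test is powerful when $k\mu=O(1)$ \cite[Theorem 1]{bet2020}. For bounded $k$, the condition in (ii) is $\mu\to\infty$. For diverging $k\leq n/\log n$, we have $\Lambda_n\asymp k\mu^{\kappa+1}e^{-\mu}$ in the range $\mu\leq3\log n$, and the condition becomes
$$
\mu-\log k-(\kappa+1)\log\log k\longrightarrow\infty.
$$

\begin{proof}
The test in (i) never rejects under $P_0$. Under $P_B$, we may assume that $\mu\to\infty$ or that $\mu$ is bounded. In the first case a fixed bot triggers rejection with probability $1-o(1)$, since $\mu^2p\to0$. In the second case $k\to\infty$, so Lemma \ref{app:binomial} gives a bot of degree $\kappa+1$, and \eqref{eq:bottri} tends to zero.

For (ii), put $\lambda=kp=o(\mu)$ and $\nu=(n-k)p=\mu+p-\lambda$. The binomial lower tail and $kp\leq\mu$ give
\begin{equation}\label{eq:lowtri}
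P_B(\exists b\in B:D_b<\mu/2,\ T_b\geq1)\leq\mu^3e^{-\mu/8}.
\end{equation}

Suppose that $\Lambda_n\to0$, which forces $\mu\to\infty$. The expected number of bots of degree at most $\kappa$ is $O(k\mu^\kappa e^{-\mu})=O(\Lambda_n)$. A bot in two triangles has either three neighbors spanning a path or four neighbors spanning two disjoint edges. The expected number of such bots is $O(k\mu^4p^2)=o(1)$. With \eqref{eq:lowtri}, this shows that $B\subset\Bh$ with probability $1-o(1)$.

A genuine vertex in $\Bh$ has either $M_i\leq\kappa$ and $H_i\geq1$, or $M_i\leq\kappa+1$ and $H_i\geq\mu/3$. For fixed $j$ we have $P_B(M_i\leq j)=O(\mu^je^{-\nu})$. Also $P_B(H_i\geq1)\leq\min\{1,\lambda\}$, while the Markov and Chernoff bounds give
$$
P_B(H_i\geq\mu/3)\leq\min\Bigl\{\frac{3\lambda}\mu,e^{-\mu/3}\Bigr\}\leq\frac3\mu\min\{1,\lambda\}.
$$
The expected number of false positives is therefore $O(\Lambda_n)$.

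For the converse, pass to a subsequence with $\Lambda_n\geq c$. By Lemma \ref{lem:twins}, it suffices to bound $P_B(Z\geq1)$ away from zero. For $j\in\{0,\kappa\}$, call a genuine vertex a \emph{$j$-center} if it has exactly $j$ genuine neighbors, and these are pairwise nonadjacent and farther than $r/2$ from it. Their number $Y_j$ satisfies $\Exp Y_j\asymp n\mu^je^{-\nu}$.

Ordered pairs of centers at distance greater than $2r$ have disjoint balls and contribute at most $(1+o(1))(\Exp Y_j)^2$ to $\Exp Y_j^2$. Two centers cannot be within $r/2$. At intermediate distances, the union of their balls has volume between $(1+c)p$ and $2p$ and contains at most $2j$ other genuine points. These pairs contribute $O(n\mu^{2j+1}e^{-(1+c)\nu})=O(\Exp Y_j)$. Thus
\begin{equation}\label{eq:centers}
\Exp Y_j^2\leq(1+o(1))(\Exp Y_j)^2+C\,\Exp Y_j.
\end{equation}
Passing to a further subsequence leaves two cases.

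First let $ke^{-\mu}\geq c$. By Lemma \ref{app:binomial}, some bot is isolated with probability bounded below. Since $ne^{-\mu}\to\infty$, \eqref{eq:centers} gives $Y_0\geq cne^{-\nu}$ with probability $1-o(1)$. The $0$-centers avoid all bots independently, each with probability $(1+o(1))e^{-\lambda}$. As $ne^{-\nu-\lambda}\to\infty$, some genuine vertex is isolated with probability $1-o(1)$.

Now let $ke^{-\mu}\to0$. Then $\mu\to\infty$, and $\Lambda_n\geq c$ gives $k\to\infty$ and $\Exp Y_\kappa\geq c\max\{1,1/\lambda\}$. By \eqref{eq:centers} and the Paley--Zygmund inequality, there is $c_1\in(0,1]$ such that $Y_\kappa\geq s=\lceil c_1/\lambda\rceil$ with probability bounded below. Condition on such a genuine configuration and fix a set $S$ of $s$ $\kappa$-centers. Let $\mathcal J$ be the set of integers in $[\max\{1,\lfloor\lambda\rfloor\},\mu/4]$. Then
$$
P_B(H_v\in\mathcal J)\geq c\min\{1,\lambda\}.
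$$
For $\lambda\leq1$ this follows from the event $H_v=1$. For $\lambda>1$, use that $H_v\geq\lfloor\lambda\rfloor$ with probability at least $1/2$, and that $\lambda=o(\mu)$. By independence, some $v\in S$ has $H_v\in\mathcal J$ with probability bounded below.

The expected number of edges between $B$ and $S$ is $s\lambda\leq1+\lambda=o(k)$. So, with probability $1-o(1)$, at least $k/2$ bots have no neighbor in $S$. Condition also on the edges between $B$ and $S$, and put $h=H_v$. Since $\mu/(\kappa+h)\geq e$ and $h\geq\lambda-1$,
$$
k\pi_{\kappa+h}\geq k\pi_{\kappa+1}e^{h-1}\geq ck\mu^{\kappa+1}e^{-\nu}\geq c\Lambda_n.
$$
Moreover $sp\leq p+1/k\to0$. Lemma \ref{app:binomial} now gives a bot of degree $\kappa+h=D_v$ with probability bounded below.

It remains to exclude triangles. The probability that some vertex of $S$ lies in one is at most $s(\kappa kp^2+k^2p^3)=o(1)$. The bot has degree below $\mu/2$, so \eqref{eq:lowtri} applies to it. Hence $v$ and this bot both have type $(\kappa+h,0)$ with probability bounded below.
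\end{proof}

\paragraph{Soft kernels.}
The role of $\kappa$ is now played by a growing degree. Define
$$
\begin{gathered}
a_m=P_0(T_i=0\mid D_i=m),\\
m_n(L)=\max\{m:a_m\geq e^{-L}\}.
\end{gathered}
$$
After rescaling, $a_m$ is the probability that $m$ independent points with density $\varphi(\|y\|)/\omega_n$ on the torus $Q_n$ span no edge. This description defines $a_m$ for all $m$. It depends on $r$, but not otherwise on the number of vertices.

\begin{lemma}\label{lem:void}
Let $\varphi$ be soft and $F(R)=\int_{\|y\|>R}\varphi(\|y\|)\,dy$. There are $c,C>0$ such that, for all $m\geq1$,
\begin{equation}\label{eq:voidlow}
a_m\geq\bigl(c\varphi(R)R^d\bigr)^m e^{-Cm^2/R^d}
\end{equation}
when $0<R\leq1/(2r)$, and
\begin{equation}\label{eq:voidup}
a_m\leq C^mF(R)^{(1-\eta)m}+e^{m-c\eta^2m^2/R^d}
\end{equation}
when $R\geq1$ and $0<\eta<1$. If $L\to\infty$, then $m_*=m_n(L)$ satisfies $m_*\to\infty$ and $m_*=o(L)$. Moreover,
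\begin{equation}\label{eq:mono}
\begin{aligned}
a_j&\geq e^{-Lj/m_*}&&\text{for }j\leq m_*,\\
a_j&\leq e^{-Lj/(m_*+1)}&&\text{for }j>m_*.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
On the ball of radius $R$, the density of a point is at least $\varphi(R)/\omega$. For two uniform points of this ball, the mean of $g$ at their distance is at most $C\Gamma/R^d$. The probability of no edge is the expectation of $e^{-\sum g}$, so Jensen's inequality gives \eqref{eq:voidlow}.

The first term in \eqref{eq:voidup} bounds the probability that at least $(1-\eta)m$ points lie outside the ball. Fix $t_0>0$ with $\varphi(t_0)>0$, and cover the ball by $K\leq CR^d$ cells of diameter at most $t_0$. If at least $\eta m$ points lie inside, then at least $(\eta m)^2/(2K)-m/2$ pairs share a cell. These pairs are joined independently, each with probability at least $\varphi(t_0)$. This gives the second term.

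Taking $R=t_0$ in \eqref{eq:voidlow} shows that $m_*\to\infty$. Taking $\eta=1/2$ and a large fixed $R$ in \eqref{eq:voidup} shows that $a_m^{1/m}\to0$ as $m\to\infty$, uniformly in large $n$. Hence $m_*=o(L)$.

Finner's inequality \cite{finner1992} states that $\Exp\prod f_l\leq\prod(\Exp f_l^s)^{1/s}$ if the $f_l\geq0$ are functions of independent variables, each of which enters at most $s$ functions. For $m\geq3$, let $f_l$ indicate that no edge remains after point $l$ is deleted. With $s=m-1$ we obtain $a_m\leq a_{m-1}^{m/(m-1)}$. Since $a_1=1$, the sequence $a_m^{1/m}$ is nonincreasing, which proves \eqref{eq:mono}.
\end{proof}

The bots enter through their extreme degrees. Put $I(x)=x\log(x/\mu)-x+\mu$ and define $x_-\leq\mu\leq x_+$ by
$$
[x_-,x_+]=\{x\geq0:I(x)\leq\log k\}.
$$
Lemma \ref{app:extreme} makes precise that $x_-$ and $x_+$ play the roles of the smallest and largest bot degrees.

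\begin{theorem}[Localization for soft kernels]\label{thm:loc}
Let $\varphi$ be soft, fix $\eps,\delta\in(0,1)$, and assume $k\leq n^{1-\delta}$. Put $m_*=m_n(\log(n/k))$.

(i) If $x_-\geq(1+\eps)m_*$, then
$$
\Bh=\{i:D_i\geq(1+\eps/2)m_*,\ T_i=0\}
$$
is exact.

(ii) If $x_-\leq(1-\eps)m_*$, then every profile estimator satisfies $\min_BP_B(\Bh=B)\to0$.
\end{theorem}

\begin{proof}
Write $L=\log(n/k)\geq\delta\log n$. By \eqref{eq:bottri}, no bot lies in a triangle with probability $1-o(1)$.

In case (i), Lemma \ref{app:extreme} gives $B\subset\Bh$ with probability $1-o(1)$. With $K=\lceil2/\delta\rceil$, the probability that some genuine vertex has $K$ bot neighbors is at most $n(kp)^K=o(1)$. Outside this event, a false positive has at least $\ell=\lceil(1+\eps/3)m_*\rceil$ genuine neighbors, and they span no edge. Put $y=L/(m_*+1)\to\infty$. By \eqref{eq:mono}, the expected number of such vertices is at most
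$$
n\sum_{j\geq\ell}e^{-yj}P_B(M_i=j).
$$
If $\mu\geq2\log n$, this is at most $n\Exp e^{-yM_i}\leq ne^{-(1-o(1))\mu}\to0$. Otherwise the ratio of consecutive terms is at most $2\mu e^{-y}/(\ell+1)\leq(4/\delta)ye^{-y}\to0$. Since $\ell\leq x_-$, we have $\pi_\ell\leq e^{-I(\ell)}\leq1/k$. By Lemma \ref{app:binomial}, the expected number is then at most $3e^{L-y\ell}\to0$.

In case (ii), put $m=(1-\eps/2)m_*$ and
$$
\mathcal J=\{j\leq m:k\pi_j\geq(\log n)^{-2}\}.
$$
The expected number of bots whose degree is at most $m$ and outside $\mathcal J$ is $O(1/\log n)$. Lemma \ref{app:extreme} therefore gives, with probability $1-o(1)$, a bot of type $(j,0)$ for some $j\in\mathcal J$.

For each $j\in\mathcal J$, the graph on the genuine vertices contains on average
$$
(1+o(1))n\pi_ja_j\geq\frac{e^{\eps L/2}}{2(\log n)^2}\geq n^{\eps\delta/3}
$$
vertices of type $(j,0)$. By Lemma \ref{app:variance} and a union bound, it contains at least $\lceil\log n\rceil$ of each of these types with probability $1-o(1)$. Select that many of each type. The probability that a selected vertex has a bot neighbor is $O(kp\log^2n)=o(1)$. Hence $Z\geq\log n$ with probability $1-o(1)$, and Lemma \ref{lem:twins} applies.
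\end{proof}

Matching the type of each bot does not rule out detection. The bots also alter the types of their neighbors, and a test may combine all these changes. We therefore study the whole histogram.

Let $G_N$ be the null graph on $N$ vertices with the same scale $r$. Let $\Hist_N$ be the vector that counts its vertices of each type, and let $w_t$ be the probability that a given vertex has type $t$. Write $e_t$ for the unit vector of type $t$, and abbreviate the types $(0,0)$ and $(1,0)$ to $0$ and $1$ in subscripts. For $t=(j,\tau)$, put $t^+=(j+1,\tau)$ and
$$
s_t=e_{t^+}-e_t+e_1-e_0.
$$
This is the change in the histogram when an isolated vertex is attached as a leaf to a vertex of type $t$. Finally, set
$$
\sigma(z)=\dTV(\Hist_N+z,\Hist_N).
$$
The function $\sigma$ is symmetric and subadditive.

\begin{lemma}[Leaf attachments are hidden]\label{lem:smooth}
Let $\varphi$ be soft and $n/2\leq N\leq n$. For every type $t=(j,\tau)$ with $j\leq\Delta$ and $w_t>0$,
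\begin{equation}\label{eq:leaf}
\sigma(s_t)\leq(\log n)^6e^{C(\mu+j)}(nw_t)^{-1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:iso}
\dTV(\Hist_{N-1}+e_0,\Hist_N)\leq(\log n)^6e^{C\mu}n^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_{uv}$ be the edge indicator. Summing over ordered pairs of distinct vertices, define
$$
\begin{aligned}
W^-&=\sum\varphi_{uv}\one\{u,v\text{ have types }t,(0,0)\},\\
W^+&=\sum(1-\varphi_{uv})A_{uv}\one\{u,v\text{ have types }t^+,(1,0)\}.
\end{aligned}
$$
Let $E_{uv}$ be the event that $u$ has type $t$ and $v$ is isolated once the pair $uv$ is made a nonedge. Condition on the positions and on all other edge indicators. On $E_{uv}$, the term of $W^-$ is nonzero only if the edge is absent, and the term of $W^+$ only if it is present. Both have conditional mean $\varphi_{uv}(1-\varphi_{uv})$, and the two histograms differ by $s_t$. Off $E_{uv}$ both terms vanish. Hence, for every $f$ with values in $[0,1]$,
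$$
\Exp[W^-f(\Hist_N+s_t)]=\Exp[W^+f(\Hist_N)].
$$
In particular $W^-$ and $W^+$ have a common mean $\bar W$. Dividing by it and using the Cauchy--Schwarz inequality gives
$$
\sigma(s_t)\leq\frac{\sqrt{\Var W^-}+\sqrt{\Var W^+}}{\bar W}.
$$
Lemma \ref{app:variance} and the trivial bound $\sigma\leq1$ now yield $\sigma(s_t)\leq3(\log n)^5\bar W^{-1/2}$.

To bound $\bar W$ from below, let $E$ be the event that vertex $1$ has type $t$ in $G_N-2$. Then
$$
\bar W=N(N-1)p\;\Exp^*\Bigl[\one_E\prod_{l\neq2}(1-\varphi_{2l})\Bigr],
$$
where, under $\Exp^*$, the point $X_2$ has conditional density $\varphi_{12}/p$ given $X_1$. Condition on $X_1$, on the neighbors of $1$ in $G_N-2$, and on their positions and mutual edges. This determines $E$. The nonneighbors are independent, with density at most $1/(1-p)$. For each value of $X_2$, their factors therefore average to at least $(1-p/(1-p))^N\geq e^{-2\mu}$.

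On $E$ there are $j+1$ remaining factors. The conditional density of $X_2$ is at most $1/p$, so each $-\log(1-\varphi_{2l})$ has mean at most $\Gamma r^d/p\leq C$. By Jensen's inequality, these factors average to at least $e^{-C(j+1)}$. Given the degree of a vertex, the law of its triangle count does not depend on $N$. Comparing binomial probabilities thus gives
$$
\Prob(E)=\frac{N-1-j}{(N-1)(1-p)}\,w_t\geq\frac{w_t}2.
$$
Since $\mu\geq1$, we conclude that $\bar W\geq nw_te^{-C(\mu+j)}$. This proves \eqref{eq:leaf}.

For \eqref{eq:iso}, let $Y$ count the isolated vertices of $G_N$, and put
$$
A=\int_{\TT^d}\prod_{l<N}\bigl(1-\varphi(\distT(x,X_l)/r)\bigr)\,dx.
$$
By exchangeability,
$$
\Exp[Yf(\Hist_N)]=N\,\Exp[Af(\Hist_{N-1}+e_0)].
$$
Here $\Exp Y/N=\Exp A=(1-p)^{N-1}\geq e^{-2\mu}$. Moving one point changes $A$ by at most $p$, so $\Var A\leq Np^2$ by the Efron--Stein inequality. Lemma \ref{app:variance} bounds $\Var Y$. As before, the total variation distance is at most $\sqrt{\Var Y}/\Exp Y+\sqrt{\Var A}/\Exp A$, which proves \eqref{eq:iso}.
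\end{proof}

The next proof expresses the entire effect of the botnet through these moves.

\begin{theorem}[Detection for soft kernels]\label{thm:det}
Let $\varphi$ be soft, fix $\eps,\delta\in(0,1)$, and put $m_*=m_n(\log n)$.

(i) If $x_+\geq(1+\eps)m_*$ and $k\leq n^{1-\delta}$, then the test that rejects when some vertex has $D_i\geq(1+\eps/2)m_*$ and $T_i=0$ is powerful.

(ii) If $x_+\leq(1-\eps)m_*$ and $k\leq n^{\eps/5}$, then every profile test has $\Risk_n(\psi)\geq1-o(1)$.
\end{theorem}

The inequality $x_+\leq m_*$ implies $\log k\leq m_*\log m_*$. The restriction on $k$ in (ii) is therefore automatic when $m_*\log m_*=o(\log n)$, as for the kernels in Proposition \ref{prop:examples}(a) and (b).

\begin{proof}
In (i), the type-I error is at most
$$
n^{1-(1+\eps/2)m_*/(m_*+1)}\longrightarrow0
$$
by \eqref{eq:mono}. The type-II error vanishes by Lemma \ref{app:extreme} and \eqref{eq:bottri}.

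For (ii), choose $B$ uniformly. Under both hypotheses, the profile given its histogram is a uniformly random arrangement. It therefore suffices to show that the histogram $\Hist$ under the alternative satisfies $\dTV(\Hist,\Hist_n)\to0$. Put $N=n-k$. Since $\mu\leq x_+\leq m_*=o(\log n)$, every factor $e^{C(\mu+m_*)}$ is $n^{o(1)}$.

Let $G_N$ be the genuine graph. Let $K_b\sim\Bin(N,p)$ count the genuine neighbors of bot $b$, and put $\ell=\sum_bK_b$. Choose these neighbors by drawing independent uniform vertices $v_1,\ldots,v_\ell$ of $G_N$, redrawing the set of any bot that receives a repetition. Except with probability
$$
O\bigl(k^2p+k^2\mu^2(N^{-1}+p)\bigr)=o(1),
$$
no two bots are adjacent and the $v_a$ are distinct and pairwise nonadjacent. Let $t_a$ be the type of $v_a$ in $G_N$. On this event,
$$
\Hist=\Hist_N+\sum_be_{(K_b,0)}+\sum_a\bigl(e_{t_a^+}-e_{t_a}\bigr).
$$
Now $\sum_{j<K}s_{(j,0)}=e_{(K,0)}-e_0+K(e_1-e_0)$ and $s_0=2(e_1-e_0)$. Hence $\Hist=\Hist_N+ke_0+S$, where
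\begin{equation}\label{eq:shift}
S=\sum_b\sum_{j<K_b}s_{(j,0)}+\sum_{a\leq\ell}s_{t_a}-\ell s_0.
\end{equation}

We next make $S$ independent of $\Hist_N$. Given $G_N$, the $t_a$ are independent with law $\Hist_N/N$. There are at most $\Delta^3$ types of degree at most $\Delta$, and the others have total probability at most $e^{-\Delta}$. Lemma \ref{app:variance} gives
$$
\Exp\,\dTV(\Hist_N/N,w)\leq n^{-1/2+o(1)}.
$$
We can thus couple the $t_a$ with independent samples from $w$ that are also independent of $G_N$ and the $K_b$. The coupling fails with probability at most $k\mu n^{-1/2+o(1)}=o(1)$. Use these samples in \eqref{eq:shift}.

Put $m=(1-\eps/2)m_*$. By Lemma \ref{app:extreme}, all $K_b$ are at most $m$ with probability $1-o(1)$. Independence and subadditivity give
$$
\begin{aligned}
\dTV(\Hist_N+S,\Hist_N)&\leq o(1)+k\sum_{j\leq m}\Prob(K_b>j)\sigma(s_{(j,0)})\\
&\quad+k\mu\sum_tw_t\sigma(s_t)+k\mu\sigma(s_0).
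\end{aligned}
$$
For $j\leq m$, we have $w_{(j,0)}\sim\pi_ja_j$ by Lemma \ref{app:binomial}, and $a_j\geq n^{-1+\eps/2}$ by \eqref{eq:mono}. Also
$$
\Prob(K_b>j)\leq\frac{\mu^{j+1}}{(j+1)!}\leq\mu e^\mu\pi_j.
$$
By \eqref{eq:leaf}, the term containing the first sum is at most $kn^{-\eps/4+o(1)}=o(1)$.

For the second sum, let $D$ be a degree in $G_N$. The Cauchy--Schwarz inequality gives
$$
\sum_{t=(j,\tau):\,j\leq\Delta}e^{Cj}\sqrt{w_t}\leq\bigl(\Delta^3\Exp e^{2CD}\bigr)^{1/2}=n^{o(1)}.
$$
Since $w_0\geq e^{-2\mu}$, the last two terms are together at most $k\mu n^{-1/2+o(1)}=o(1)$. Thus $\dTV(\Hist,\Hist_N+ke_0)\to0$. Finally, $k$ applications of \eqref{eq:iso} give $\dTV(\Hist_N+ke_0,\Hist_n)\leq kn^{-1/2+o(1)}\to0$.
\end{proof}

For a small botnet, the two theorems give one threshold in the mean degree.

\begin{corollary}\label{cor:small}
Let $\varphi$ be soft, $m_*=m_n(\log n)$, and $\log k=o(m_*)$. Fix $\eps\in(0,1)$. If $\mu\geq(1+\eps)m_*$, there are a powerful profile test and an exact profile estimator. If $\mu\leq(1-\eps)m_*$, every profile test has risk at least $1-o(1)$, and every profile estimator has $\min_BP_B(\Bh=B)\to0$.
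\end{corollary}

\begin{proof}
Since $I(x)\geq(x-\mu)^2/(2\max\{x,\mu\})$, we have $|x_\pm-\mu|\leq\sqrt{2\mu\log k}+2\log k=o(\mu+m_*)$. Also $k=n^{o(1)}$, so \eqref{eq:mono} gives $m_n(\log(n/k))\sim m_*$. Apply Theorems \ref{thm:loc} and \ref{thm:det} with $\eps/2$.
\end{proof}

The threshold can be evaluated for the usual kernels.

\begin{proposition}\label{prop:examples}
Let $L\to\infty$ with $L\leq\log n$.

(a) If $\varphi=q\one_{[0,1]}$ with $0<q<1$, then
$$
m_n(L)\sim\left(\frac{2\kappa_dL}{|\log(1-q)|}\right)^{1/2}.
$$

(b) If $\varphi(t)=e^{-t^\gamma}$ with $\gamma>0$, then
$$
m_n(L)\asymp L^{(d+\gamma)/(d+2\gamma)}.
$$

(c) If $\varphi$ is soft and $\varphi(t)\asymp t^{-d(1+s)}$ at infinity, with $s>0$, then
$$
m_n(L)\sim\frac{L}{s\log L}.
$$
\end{proposition}

\begin{proof}
It suffices to estimate $-\log a_m$ for large $m\leq\log n$. In (a), $a_m=\Exp(1-q)^J$, where $J$ counts the pairs within distance one among $m$ uniform points of the unit ball. These pairs form a graph with independence number at most $\kappa$. Tur\'an's theorem gives $J\geq m^2/(2\kappa)-m/2$. With probability at least $c^m$, the points are divided as evenly as possible among $\kappa$ small balls at mutual distances greater than one. In that case $J\leq m^2/(2\kappa)$. Hence
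$$
-\log a_m=\frac{m^2}{2\kappa}|\log(1-q)|+O(m).
$$

In (b), $F(R)\leq Ce^{-R^\gamma/2}$. Taking $R=m^{1/(d+\gamma)}$ and $\eta=1/2$ in \eqref{eq:voidlow} and \eqref{eq:voidup} gives $-\log a_m\asymp m^{(d+2\gamma)/(d+\gamma)}$.

In (c), take $R^d=m$ in \eqref{eq:voidlow} to get $a_m\geq(cm^{-s})^m$. In \eqref{eq:voidup}, take $R^d=m/(\log m)^2$ and use $F(R)\leq CR^{-ds}$. This gives $-\log a_m\geq(1-\eta-o(1))sm\log m$ for each fixed $\eta$. Thus $-\log a_m\sim sm\log m$.
\end{proof}

Each soft kernel has a one-bot threshold of order $o(\log n)$. No such bound holds for all of them at once.

\begin{corollary}[The logarithm is optimal over kernels]\label{cor:log}
Let $k=1$ and fix a sequence $1\leq\mu_n\leq(\log n)^2$. A powerful profile test exists for every soft kernel if and only if $\liminf\mu_n/\log n>0$. The same holds for exact profile estimators.
\end{corollary}

\begin{proof}
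Sufficiency follows from Corollary \ref{cor:small} and $m_n(\log n)=o(\log n)$. Otherwise choose increasing $n_j\geq3$ with $\mu_{n_j}\leq j^{-2}\log n_j$. Put $R_j=(\log n_j)^{1/d}$ and
$$
\varphi=\sum_{j\geq1}2^{-j-1}R_j^{-d}\one_{[0,R_j]}.
$$
This kernel is integrable and at most $1/2$, so it is soft. For $n=n_j$ and $m\leq\log n$, \eqref{eq:voidlow} with $R=R_j$ gives $a_m\geq e^{-Cjm}$. Thus $m_n(\log n)\geq cj^{-1}\log n\geq cj\mu_n$. The negative part of Corollary \ref{cor:small} applies along this subsequence.
\end{proof}

For the thinned kernel, the order $\sqrt{\log n}$ is a cost of reducing the graph to its profile.

\begin{proposition}\label{prop:gap}
Let $\varphi=q\one_{[0,1]}$ with $0<q<1$, and assume $\mu/\log\log n\to\infty$. Put $R=\lceil\log n\rceil$. The test that rejects when some vertex has more than $2\mu R^d/q$ other vertices within graph distance $R$ is powerful.
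\end{proposition}

\begin{proof}
Under $P_0$, these vertices lie within torus distance $Rr$. The number of other points in that ball is binomial with mean $\mu R^d/q\geq(\log n)^2$. A Chernoff bound and a union bound control the type-I error.

Under $P_B$, divide the torus into congruent cubes of side comparable to $r$, so that points in equal or face-adjacent cubes are within distance $r$. Fix a bot $b$ and an integer $J$. With probability $1-o(1)$, the bot has $J$ genuine neighbors. Take those with the smallest labels. Their positions are independent and uniform, so the cubes within $R$ lattice steps of them form $J$ disjoint regions with probability $1-o(1)$.

Except with probability $O(R^de^{-c\mu})=o(1)$, each cube in these regions contains between $c\mu$ and $C\mu$ genuine points, with $c$ independent of $J$. Given this, any two genuine points in equal or adjacent cubes of a region have a common neighbor, except with probability $O(R^d\mu^2(1-q^2)^{c\mu-2})=o(1)$. Every genuine point within $R/3$ lattice steps of a chosen neighbor is then within graph distance $R$ of $b$. There are at least $c'J\mu R^d$ such points, with $c'>0$ independent of $J$. Take $J>2/(qc')$.
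\end{proof}

\section{Discussion}
The lower-bound question of \cite{dipersio2026} has two answers. In the hard model, a packing constraint bounds the degree of a triangle-free null vertex. Scanning $n$ neighborhoods then costs nothing, and the logarithm in the localization threshold is that of the botnet size. With a soft kernel, the constraint becomes a large-deviation event. The scan has a cost that depends on the tail of the kernel, and over all soft kernels the order $\log n$ is necessary for one bot.

The rules that attain the thresholds only compare a degree with a cutoff and check whether the vertex lies in no triangle or, for the hard kernel, in exactly one. The mean clustering coefficient does not enter. In the regimes covered, no other use of the profile improves these thresholds.

Some cases remain open. For power-law tails and polynomially large botnets, Theorem \ref{thm:det} does not give the full detection boundary. Soft-kernel localization with $k=n^{1-o(1)}$ is not covered, nor are kernels that are neither hard nor soft. We have not identified the constant in Proposition \ref{prop:examples}(b). Our lower bounds also do not apply to procedures that combine the profile with adjacency information, for example by averaging clustering over neighbors.

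\section*{Data availability}
This work is theoretical and uses no data.

\appendix
\section{Auxiliary estimates}
We use the following standard bounds \cite{boucheron2013}. A sum of independent $[0,1]$-valued variables with total mean $\lambda$ is at least $x\geq\lambda$ with probability at most $(e\lambda/x)^x$. A binomial variable with mean $\mu$ is at least $x\geq\mu$, or at most $x\leq\mu$, with probability at most $e^{-I(x)}$. Stirling's formula gives $e^{-I(j)}/(e\sqrt j)\leq\pi_j\leq e^{-I(j)}$ for $j\geq1$.

\begin{lemma}[Bots of a given degree]\label{app:binomial}
Let $j\leq\Delta$ and $s\geq0$ be integers with $s(j/n+p)\to0$. Then $\Prob(\Bin(n-1-s,p)=j)\sim\pi_j$. If $K$ bots are conditioned to have no edge to a fixed set of $s$ genuine vertices, then one of them has degree $j$ with probability at least
$$
(1-o(1))\frac{K\pi_j}{1+K\pi_j}.
$$
\end{lemma}

\begin{proof}
Put $N'=n-1-s$ and let $\beta$ be the binomial probability. Expanding it gives
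$$
\log(\beta/\pi_j)=O\bigl(j^2/n+np^2+jp+s(j/n+p)\bigr)=o(1).
$$
Two bot degrees are independent given the edge between the bots. Both therefore equal $j$ with probability at most
$$
\beta^2\left(\frac{j^2}{N'^2p}+\frac1{1-p}\right)=(1+o(1))\beta^2.
$$
Apply $\Prob(Y>0)\geq(\Exp Y)^2/\Exp Y^2$ to the number $Y$ of these bots with degree $j$.
\end{proof}

\begin{lemma}[Extreme bot degrees]\label{app:extreme}
Fix $\eta\in(0,1)$ and let $m\to\infty$ with $m\leq\log n$. Each conclusion below holds with probability $1-o(1)$.

(a) If $x_-\geq(1+\eta)m$, every bot has degree greater than $m$. If $x_+\leq(1-\eta)m$, every bot has degree less than $m$.

(b) If $x_-\leq(1-\eta)m$, some bot has degree at most $m$. If $x_+\geq(1+\eta)m$, some bot has degree at least $m$.
\end{lemma}

\begin{proof}
We have $I'(\mu)=0$ and $I''(x)=1/x$. Hence, whenever $y$ lies between $x$ and $\mu$,
$$
I(x)\geq I(y)+\frac{(x-y)^2}{2\max\{x,y\}}.
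$$
In (a), take $x=m$ and $y=(1\pm\eta)m$. Then $I(m)\geq\log k+cm$, and a union bound applies.

For the first claim in (b), Chebyshev's inequality for one bot suffices if $\mu\leq(1-\eta/2)m$. Otherwise take $x=(1-\eta)m$ and $y=j=\lfloor(1-\eta/2)m\rfloor$. Then $I(j)\leq\log k-cm$, so $k\pi_j\to\infty$ and Lemma \ref{app:binomial} applies. For the second claim, use Chebyshev's inequality if $\mu\geq(1+\eta/2)m$. Otherwise repeat the argument with $x=(1+\eta)m$ and $j=\lceil(1+\eta/2)m\rceil$.
\end{proof}

\begin{lemma}[Variance of type counts]\label{app:variance}
Consider $G_N$ with $N\leq n$, and set $A_{uu}=\varphi_{uu}=0$. Let $W=\sum_{u,v}\xi_{uv}$, where $\xi_{uv}$ is a function of $X_u$, $X_v$, the edge indicator $A_{uv}$, and the types of $u$ and $v$. Suppose that
$$
0\leq\xi_{uv}\leq\one\{u=v\}+A_{uv}+\varphi_{uv}.
$$
Then $\Var W\leq(\log n)^{10}(\Exp W+1)$ for large $n$, uniformly in $N$ and $\xi$. In particular, this holds for the number of vertices of any given type.
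\end{lemma}

\begin{proof}
Take independent uniform variables $U_{uv}\in[0,1]$ for ordered pairs. Join $u$ and $v$ when the fractional part of $U_{uv}+U_{vu}$ is less than $\varphi_{uv}$. The blocks $(X_i,(U_{iv})_v)$ are independent. Let $W^{(i)}$ be the value after block $i$ is resampled. The Efron--Stein inequality \cite{boucheron2013} gives
$$
\Var W\leq\sum_i\Exp\bigl(W-W^{(i)}\bigr)_+^2.
$$
Let $S_i$ consist of $i$ and its neighbors before and after resampling. Vertices outside $S_i$ keep their types, so
$$
\bigl(W-W^{(i)}\bigr)_+\leq Z_i=\sum_{u,v}\xi_{uv}\one\{u\in S_i\text{ or }v\in S_i\}.
$$
Let $\mathcal G$ be the event that $D_u\leq\Delta$ and $\sum_v\varphi_{uv}\leq\Delta$ for every $u$ in the original sample. If $\mathcal G$ holds and the new degree of $i$ is at most $\Delta$, then $Z_i\leq2(2\Delta+1)^2$. The exceptional event has probability at most $3ne^{-\Delta}$. Since $W\leq3n^2$, it contributes $o(1)$ to the sum.

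Given the original sample, each other vertex is a new neighbor of $i$ with probability $p$. On $\mathcal G$, the conditional mean of $\sum_iZ_i$ is therefore at most $2(1+\Delta+\mu)W$. Hence $\Var W\leq C\Delta^3\Exp W+o(1)$.
\end{proof}

\end{document}
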